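\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E\,}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbf R}
\newcommand{\HH}{\mathbf H}
\newcommand{\D}{\mathbb D}
\newcommand{\I}{\mathbb I}
\newcommand{\C}{\mathbb C}
\newcommand{\SG}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[The exponent of strong approximation]{The exponent of strong
Gaussian approximation for an individual distribution in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider i.i.d.\ centered random vectors in a Hilbert space with a finite
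moment of order $\gamma\ge2$. Suppose that each of the first $n$ partial
sums, taken alone, can be placed within distance $x$ of its Gaussian
counterpart with probability $0.99$. We prove that all of them can then be
approximated at once by a Gaussian random walk, with a maximal error whose
$L_\gamma$-norm is at most $c(\gamma,\eps)\,n^\eps(x+M)$. Here $\eps>0$ is
arbitrary and $M$ is the $L_\gamma$-norm of the largest summand. Nothing is
assumed about the covariance operator. This gives necessary and sufficient
conditions for the almost sure invariance principle with error
$n^{\alpha+o(1)}$, $0\le\alpha<1/2$, and a criterion, in terms of one
summand, for such an $\alpha$ to exist.
\end{abstract}

\maketitle

\section{Introduction}

The accuracy of strong Gaussian approximation has two evident limits: the
accuracy with which a single sum can be approximated, and the size of the
largest summand. We show that for i.i.d.\ square integrable vectors in a
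Hilbert space there is, on the scale of powers of $n$, no other limit. This
is true for each distribution separately, whatever its covariance operator.

We first fix the notation. Let $\HH$ be a real separable Hilbert space. For
a random vector $\xi$ put $|\xi|_p=(\E\|\xi\|^p)^{1/p}$. The infimum of
$|\xi-\eta|_2$ over all couplings of $\xi$ and $\eta$ is denoted by
$W_2(\xi,\eta)$. The relation $a\ll_t b$ means that $a\le c(t)\,b$; when
there is no index, the constant is absolute. Finally,
$\log^*n=\max\{1,\log n\}$.

Throughout, $Z$ is an $\HH$-valued random vector with $\E Z=0$ and
$0<B^2=\E\|Z\|^2<\infty$. Its covariance operator $\D$ has eigenvalues
$\sigma_1^2\ge\sigma_2^2\ge\dots$ A \emph{construction} is a probability
space carrying independent copies $X_1,X_2,\dots$ of $Z$ and independent
$N(0,\D)$ vectors $Y_1,Y_2,\dots$ Put
\[
S_k=\sum_{j\le k}X_j,\qquad T_k=\sum_{j\le k}Y_j,\qquad
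\Delta_n=\max_{k\le n}\|S_k-T_k\|.
\]
The problem is to find the order of
\[
R_{n,\gamma}=\inf|\Delta_n|_\gamma ,
\]
the infimum being taken over all constructions.

In a fixed finite dimension $R_{n,\gamma}=O(n^{1/\gamma})$ as soon as
$|Z|_\gamma<\infty$. This theory is due to Koml\'os, Major and Tusn\'ady
\cite{KMT}, Sakhanenko, Einmahl, G\"otze and Zaitsev; see the survey
\cite{Zs}. G\"otze and Zaitsev \cite{GZ} passed to Hilbert space by finite
dimensional approximation. For $\sigma_m^2=m^{-b}$, $b>1$, and under moment
conditions on $\|Z\|$ alone, their upper bounds for $R_{n,\gamma}$ are
powers of $n$ with exponents above $1/4$. They also exhibited a lattice
distribution for which $R_{n,\gamma}$ is at least of order $n^{1/2b}$.
Their upper and lower bounds meet when the eigenvalues decay very slowly;
see also Zaitsev \cite{Zo}. Recently Fang, Su, Wang and Wang \cite{FSWW}
obtained, in any finite dimension, the estimate
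\[
R_{n,4}\ll n^{1/4}(\log^*n)\,(\tr Q^{1/2})^{1/2},\qquad
Q=\E\|X_1-X_2\|^2(X_1-X_2)^{\otimes2}.
\]
Where such bounds are sharp, they are sharp for the worst distribution of a
class. The eigenvalues do not determine the rate for a given distribution,
as Examples 1 and 2 below show.

Much more is known about one sum. For $W_2(S_n,T_n)$ we refer to Zhai
\cite{Zh}, Eldan, Mikulincer and Zhai \cite{EMZ}, Bonis \cite{Bo}, Ruan
\cite{Ru} and \cite{FSWW}. Qualitatively, the central limit theorem implies
the invariance principle in probability (Philipp \cite{Ph}). The usual
quantitative passage from sums to paths is the blocking method of Berkes and
Philipp \cite{BP}, and it loses a power of $n$. If $W_2(S_n,T_n)=O(n^a)$,
blocks of length $m$ give the error $m^{1/2}+(n/m)^{1/2}m^a$, which is at
best $n^{1/(4-4a)}\ge n^{1/4}$. Our main result removes this loss.

Let $\pi(k)$ be the infimum of those $x>0$ for which $S_k$ and $T_k$ admit
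a coupling with $\PP\{\|S_k-T_k\|>x\}\le1/100$. The couplings for different
$k$ need not be related. Put
\[
\pi_n=\max_{k\le n}\pi(k),\qquad
M_{n,\gamma}=\Bigl|\max_{j\le n}\|X_j\|\Bigr|_\gamma
\le n^{1/\gamma}|Z|_\gamma .
\]

\begin{theorem}\label{t1}
Let $|Z|_\gamma<\infty$ for some $\gamma\ge2$. Then, for all $\eps>0$ and
$n\ge1$,
\begin{equation}\label{main}
R_{n,\gamma}\ll_{\gamma,\eps}n^\eps\,(\pi_n+M_{n,\gamma}).
\end{equation}
In the opposite direction,
\begin{equation}\label{low}
\pi_n+M_{n,\gamma}\ll_\gamma R_{n,\gamma}+B\sqrt{\log^*n}.
\end{equation}
\end{theorem}

Since $B\le M_{n,\gamma}$, the quantities $R_{n,\gamma}+B$ and
$\pi_n+M_{n,\gamma}$ agree within a factor $c(\gamma,\eps)\,n^\eps$. The
constants do not depend on the distribution, so the theorem also applies in
$\R^d$ with $d$ depending on $n$ in any way. Its almost sure counterpart
reads as follows.

\begin{theorem}\label{t2}
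Let $0\le\alpha<1/2$. The following statements are equivalent, each
$O$-bound being required for every $\eps>0$.
\begin{itemize}
\item[(a)] For some construction, $\|S_n-T_n\|=O(n^{\alpha+\eps})$ almost
surely.
\item[(b)] $|Z|_\gamma<\infty$ for all $\gamma<1/\alpha$, and
$\pi(n)=O(n^{\alpha+\eps})$.
\item[(c)] $|Z|_\gamma<\infty$ for all $\gamma<1/\alpha$, and
$W_2(S_n,T_n)=O(n^{\alpha+\eps})$.
\item[(d)] $R_{n,2}=O(n^{\alpha+\eps})$.
\end{itemize}
\end{theorem}

Let $\alpha(Z)$ be the least such $\alpha$, and $\alpha(Z)=1/2$ if there is
none. We call it the \emph{exponent of strong approximation}. With
$\gamma^*=\sup\{\gamma:|Z|_\gamma<\infty\}$, Theorem~\ref{t2} says that
\begin{equation}\label{exp}
\alpha(Z)=\max\Bigl\{\frac1{\gamma^*},\
\limsup_{n\to\infty}\frac{\log W_2(S_n,T_n)}{\log n}\Bigr\}.
\end{equation}

Theorem~\ref{t1} is deduced from a statement in which the sums need only be
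close to subgaussian vectors. For a non-negative operator $\mathbb A$, we
write $\Gamma\in\SG(\mathbb A)$ if
\[
\E e^{\langle u,\Gamma\rangle}\le e^{\langle\mathbb Au,u\rangle/2}
\quad\text{for all }u.
\]
We say that $\xi$ \emph{lies within $\rho$ of} $\SG(\mathbb A)$ if it can
be coupled with some $\Gamma\in\SG(\mathbb A)$ so that
$|\xi-\Gamma|_2\le\rho$. The infimum of such $\rho$ is denoted by
$\delta(\xi,\mathbb A)$.

\begin{theorem}\label{t3}
Let $|Z|_\gamma<\infty$ for some $\gamma\ge2$. Then, for all $K\ge1$,
$\eps>0$ and $n\ge1$,
\[
R_{n,\gamma}\ll_{\gamma,\eps}K^2n^\eps
\Bigl(\max_{k\le n}\delta(S_k,K^2k\,\D)+M_{n,\gamma}\Bigr).
\]
\end{theorem}

Whether any power of $n$ can be gained over the trivial order $\sqrt n$ may
be read off from a single summand.

\begin{theorem}\label{t4}
We have $\alpha(Z)<1/2$ if and only if there is a $c>0$ such that
$\delta(Z,K^2\D)=O(K^{-c})$ as $K\to\infty$.
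\end{theorem}

\begin{remark}
We do not know whether $n^\eps$ in \eqref{main} can be replaced by a power
of $\log n$. Because of this factor, our results do not contain the sharp
finite dimensional theorems.
\end{remark}

The proof treats the whole path as one vector, which after Poissonization
is a sum of independent thinned paths. We add Gaussian noise to it and
estimate, in mean square, how far the logarithmic derivative of its density
(the score) is from being linear. This is done by replacing sums, over and
over, by their conditional means given a noisy observation. Symmetry in time
distributes the resulting bound among the Haar coefficients of the path, and
independence of the thinned paths raises it from $L_2$ to $L_p$. The scores
are then turned into a coupling, and the noise is removed.

Several ingredients are known. Conditional means under Gaussian noise form
the stochastic localization of Eldan \cite{El}, applied to the central limit
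theorem in \cite{EMZ}. Bounding a conditional mean by mutual information is
the device of Russo and Zou \cite{RZ}. The links between scores and transport
come from Otto and Villani \cite{OV} and Bobkov, Gentil and Ledoux
\cite{BGL}. For the classical projection property of scores see Johnson and
Barron \cite{JB}. Our coupling is triangular, like the Knothe--Rosenblatt
map. The use of subgaussian vectors was suggested by the comparison theorems
in \cite{vH} and \cite{HST}, although we do not need these theorems.

In Section 3 we compute $\alpha(Z)$ in several cases. In particular, the
exponent $1/2b$ in the lower bound of \cite{GZ} turns out to be exact.

\section{Proofs}

Couplings with a common marginal will be glued without comment. The identity
operator is $\I$, and the Hilbert--Schmidt norm and scalar product are used
for matrices. Vectors of $\SG(\mathbb A)$ are centered and satisfy
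$|\Gamma|_p\ll_p(\tr\mathbb A)^{1/2}$. The class is preserved by mixtures
and conditional expectations, and the operators add up when independent
vectors are added. By H\"older's inequality, for arbitrarily dependent
$\Gamma_i\in\SG(\mathbb A_i)$,
\begin{equation}\label{hold}
(\Gamma_1,\dots,\Gamma_m)\in
\SG\bigl(m\,(\mathbb A_1\oplus\dots\oplus\mathbb A_m)\bigr).
\end{equation}

Lemmas \ref{l1} and \ref{l2} are known. Part (i) of the first combines the
inequalities of Rosenthal and Doob (see \cite[Chapter 6]{LT}). For (ii) and
(iii) see Burkholder \cite{Bu}.

\begin{lemma}\label{l1}
Let $p\ge2$ and $r\ge1$.

{\rm(i)} For i.i.d.\ centered vectors $\xi_j$ in a Hilbert space,
\[
\Bigl|\max_{k\le m}\Bigl\|\sum_{j\le k}\xi_j\Bigr\|\Bigr|_p
\ll_p m^{1/2}|\xi_1|_2+m^{1/p}|\xi_1|_p .
\]

{\rm(ii)} For increasing $\sigma$-fields $\mathcal G_a$ and random variables
$\eta_a\ge0$,
\[
\Bigl|\sum_a\E(\eta_a\mid\mathcal G_a)\Bigr|_r\ll_r\Bigl|\sum_a\eta_a\Bigr|_r.
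\]

{\rm(iii)} If, moreover, each $\eta_a$ is $\mathcal G_a$-measurable, then
\[
\E\Bigl(\sum_a\eta_a\Bigr)^r\ll_r
\E\Bigl(\sum_a\E(\eta_a\mid\mathcal G_{a-1})\Bigr)^r+\sum_a\E\eta_a^r .
\]
\end{lemma}

The second is the superposition principle \cite[Theorem 8.2.1]{AGS}.

\begin{lemma}\label{l2}
Let $\eta_t,\zeta_t$, $0\le t\le t_1$, be measurable processes in a
Euclidean space. Suppose that $\eta_t$ is continuous,
$\int_0^{t_1}|\zeta_t|_2^2\,dt<\infty$, and
\[
\frac d{dt}\,\E f(\eta_t)=\E\langle\zeta_t,\nabla f(\eta_t)\rangle,
\qquad 0<t<t_1,\quad f\in C_c^\infty .
\]
Put $h_t(x)=\E(\zeta_t\mid\eta_t=x)$. Then there is a process
$\tilde\eta_t$, distributed as $\eta_t$ for each $t$, such that
$\tilde\eta_t=\tilde\eta_0+\int_0^th_s(\tilde\eta_s)\,ds$. In particular,
$W_2(\eta_0,\eta_{t_1})\le\int_0^{t_1}|\zeta_t|_2\,dt$.
\end{lemma}

The next lemma replaces noisy summands by their conditional means, at a cost
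which does not depend on the number of summands.

\begin{lemma}\label{l3}
Let $V$ be a centered vector in a Euclidean space with all moments finite,
let $g$ be an independent standard Gaussian vector, and let $s_0>0$. There
is an $s\in[s_0,2s_0]$ such that $V'=\E(V\mid V+\sqrt s\,g)$ has the
following property. If $V_i$, $V_i'$ are independent copies of $V$, $V'$,
then, for every $m$,
\[
W_2\Bigl(\sum_{i\le m}V_i+G,\ \sum_{i\le m}V_i'+G'\Bigr)\le\sqrt2\,|V|_2 .
\]
Here $G$ and $G'$ are centered Gaussian vectors, independent of the sums,
with covariances $ms\I$ and $m(s\I+\cov V-\cov V')$.
\end{lemma}

\begin{proof}
Let $\varphi(y)$ and $A=A(y)$ be the conditional mean and covariance of $V$
given $y=V+\sqrt s\,g$. Realize $y$ as $V+s\beta(1/s)$, with $\beta$ a
standard Brownian motion. As a function of $1/s$, the conditional mean is a
martingale, whose differential is $A$ times that of the innovation Brownian
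motion (see \cite{El,EMZ}). By It\^o's isometry,
$\int_0^\infty s^{-2}\,\E\|A\|^2ds\le|V|_2^2$. Since $\log2>1/2$, we can fix
$s\in[s_0,2s_0]$ with
\begin{equation}\label{A}
\E\|A\|^2\le2s\,|V|_2^2 .
\end{equation}

If $q$ is the density of $y$, then $y-\varphi(y)=-s\nabla\log q(y)$ and
$\nabla\varphi=A/s$. Also $\E A=\cov V-\cov V'$. Take independent copies
$y_i$ of $y$ and an independent standard Gaussian vector $g'$. For
$0\le t\le1$ put
\begin{gather*}
\eta_t=\sum_{i\le m}\bigl(ty_i+(1-t)\varphi(y_i)\bigr)+\C_t^{1/2}g',\\
\C_t=m\bigl((1-t)^2\,\E A+(1-t^2)\,s\I\bigr).
\end{gather*}
The vectors to be compared are $\eta_1$ and $\eta_0$. For $f\in C_c^\infty$,
integration by parts in $y_i$ gives
\[
\E\langle y_i-\varphi(y_i),\nabla f(\eta_t)\rangle
=\E\langle ts\I+(1-t)A(y_i),\nabla^2f(\eta_t)\rangle .
\]
The Gaussian term contributes
$-m\,\E\langle ts\I+(1-t)\E A,\nabla^2f(\eta_t)\rangle$ to the derivative of
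$\E f(\eta_t)$. Hence, with $\tilde A=\sum_i(A(y_i)-\E A)$,
\[
\frac d{dt}\,\E f(\eta_t)=(1-t)\,\E\langle\tilde A,\nabla^2f(\eta_t)\rangle
=\E\langle\zeta_t,\nabla f(\eta_t)\rangle,
\]
where $\zeta_t=(1-t)\tilde A\,\C_t^{-1/2}g'$; we have integrated by parts in
$g'$. By independence and \eqref{A},
\[
|\zeta_t|_2^2\le\frac{(1-t)^2\,m\,\E\|A\|^2}{m(1-t^2)s}\le2|V|_2^2 .
\]
It remains to apply Lemma~\ref{l2}.
\end{proof}

\begin{lemma}\label{l4}
Let $U(\theta)$ be a centered L\'evy process in a Euclidean space, with all
moments finite and $\cov U(\theta)=\theta\I$. Let $J\ge1$, $\kappa\ge1$ and
$\Theta=\{1,2^{-1},\dots,2^{-J}\}$. Suppose that $|U(2^{-J})|_2\le\rho$ and
that $U(\theta)$ lies within $\rho$ of $\SG(\kappa\theta\I)$ for each
$\theta\in\Theta$. Let $\beta$ be an independent standard Brownian motion,
$\tau=64\kappa$ and $y=U+\tau^{1/2}\beta$. Then
\[
\bigl|\E\bigl(\tau^{-1/2}\beta(\theta)-U(\theta)\bigm|y(\theta)\bigr)\bigr|_2
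\ll J\rho,\qquad\theta\in\Theta .
\]
\end{lemma}

\begin{proof}
Define vectors $V_\theta$, $\theta\in\Theta$, starting from
$V_{2^{-J}}=U(2^{-J})$. Given $V_\theta$, apply Lemma~\ref{l3} with
$s_0=16\kappa\theta$, and let $V_{2\theta}$ be the sum of two independent
copies of $V_\theta'$. We claim that, for a suitable coupling,
\begin{equation}\label{ind}
\E(U(\theta)\mid V_\theta)=V_\theta,\qquad|V_\theta|_2\le3\rho .
\end{equation}
Assume this for some $\theta$. Adjoin $\Gamma\in\SG(\kappa\theta\I)$ with
$|U(\theta)-\Gamma|_2\le\rho$, and put $\xi=V_\theta+\sqrt s\,g$, with $g$
independent of all the rest. Then $V_\theta'=\E(U(\theta)\mid\xi)$, which
gives the first relation for $2\theta$. Write $H$ for relative entropy. By
its variational formula, for every $u$,
\[
\langle u,\E(\Gamma\mid\xi)\rangle\le
H\bigl(\mathcal L(\Gamma\mid\xi)\bigm|\mathcal L(\Gamma)\bigr)
+\kappa\theta\|u\|^2/2 .
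\]
The mean of the entropy on the right is the mutual information of $\Gamma$
and $\xi$. It does not exceed that of $V_\theta$ and $\xi$, which is at most
$|V_\theta|_2^2/2s$. Optimizing in $u$, we get
$|\E(\Gamma\mid\xi)|_2^2\le\kappa\theta|V_\theta|_2^2/s\le|V_\theta|_2^2/16$.
Thus
\[
|V_{2\theta}|_2=\sqrt2\,|V'_\theta|_2\le\sqrt2\,(\rho+3\rho/4)\le3\rho ,
\]
and \eqref{ind} is proved. Note that it implies $\cov V_\theta\le\theta\I$.

Fix $\theta\in\Theta$ and put $c_0=(1+32\kappa)\theta$. For
$\theta'\in\Theta$, $\theta'\le\theta$, let $\mu_{\theta'}$ be the law of the
sum of $m=\theta/\theta'$ independent copies of $V_{\theta'}$ and an
independent centered Gaussian vector with covariance
$c_0\I-m\cov V_{\theta'}\ge32\kappa\theta\I$. The number $s$ chosen at the
step $\theta'$ satisfies $ms\le32\kappa\theta$. Convolution does not
increase $W_2$, so Lemma~\ref{l3} gives
$W_2(\mu_{\theta'},\mu_{2\theta'})\le3\sqrt2\rho$ for $\theta'<\theta$.
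Replacing $V_\theta$ by a Gaussian vector with the same covariance shows
that $W_2(\mu_\theta,N(0,c_0\I))\le6\rho$. Therefore
\[
\omega:=W_2\bigl(U(\theta)+\sqrt{32\kappa}\,\beta(\theta),\,N(0,c_0\I)\bigr)
\ll J\rho .
\]

Let $\xi_t$ be the sum of $U(\theta)+\sqrt{32\kappa}\,\beta(\theta)$ and an
independent standard Brownian motion at time $t$. Denote its density by
$q_t$, and put
\[
c_t=c_0+t,\quad v_t=-c_t\nabla\log q_t(\xi_t)-\xi_t,\quad
H_t=H\bigl(\mathcal L(\xi_t)\bigm|N(0,c_t\I)\bigr).
\]
Convexity of relative entropy gives $H_t\le\omega^2/2t$, and de Bruijn's
identity gives $dH_t/dt=-|v_t|_2^2/2c_t^2$. For $t'<t$, both
$-\nabla\log q_{t'}(\xi_{t'})$ and $(\xi_t-\xi_{t'})/(t-t')$ have conditional
mean $-\nabla\log q_t(\xi_t)$ given $\xi_t$. Hence $v_t=\E(v_{t'}\mid\xi_t)$,
and $|v_t|_2$ is non-increasing. It follows that
\[
t\,|v_t|_2^2/4c_t^2\le H_{t/2}\le\omega^2/t .
\]
For $t=32\kappa\theta$ this yields $|v_t|_2\le5\omega$. At this time we may
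identify $\xi_t$ with $y(\theta)$. Then $c_t=(1+\tau)\theta$ and
$-\nabla\log q_t(\xi_t)=\E(\beta(\theta)\mid y(\theta))/(\tau^{1/2}\theta)$,
so $v_t$ is the conditional mean in the statement.
\end{proof}

\begin{lemma}\label{l5}
Let $y',y$ be square integrable vectors in Euclidean spaces, and let $v$ be
a square integrable function of them. Suppose that, for some $c>0$,
\[
\E\langle v+y,\psi(y',y)\rangle=c\,\E\dv_y\psi(y',y)
\]
for all smooth bounded $\psi$ with bounded derivatives. Then there is an
$N(0,c\I)$ vector $G$, which is a function of $(y',y)$ and of an independent
uniform variable, such that $G$ is independent of $y'$ and
\[
\E\bigl(\Phi(G-y)\bigm|y'\bigr)\le\E\bigl(\Phi(v)\bigm|y'\bigr)
\quad\text{for all convex }\Phi\ge0 .
\]
\end{lemma}

\begin{proof}
Let $G_0$ be an independent $N(0,c\I)$ vector and
$\eta_t=(y',\,y\cos t+G_0\sin t)$, $0\le t\le\pi/2$. For $f\in C_c^\infty$,
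\[
\cos t\;\E\langle G_0,\nabla_yf(\eta_t)\rangle
=c\sin t\cos t\;\E\Delta_yf(\eta_t)
=\sin t\;\E\langle v+y,\nabla_yf(\eta_t)\rangle .
\]
So Lemma~\ref{l2} applies with $\zeta_t=(0,v\sin t)$. The process
$\tilde\eta_t$ has a constant first component and leads from $(y',y)$ to a
pair $(y',G)$ distributed as $(y',G_0)$. Moreover,
$G-y=\int_0^{\pi/2}\bar v_t(\tilde\eta_t)\sin t\,dt$, where
$\bar v_t(x)=\E(v\mid\eta_t=x)$. As $\sin t\,dt$ is a probability measure,
two applications of Jensen's inequality give the bound. Finally, we generate
$G$ from its conditional law given $(y',y)$.
\end{proof}

The following lemma is the central one.

\begin{lemma}\label{l6}
Let $L$ be a centered L\'evy process in $\R^d$ with all moments finite and
with non-singular $\Sigma=\cov L(1)$. Let $n=2^J\ge2$, $K\ge1$, and let
$p\ge2$ be an integer. Suppose that $|L(1)|_p\le\delta$ and that $L(t)$ lies
within $\delta$ of $\SG(K^2t\Sigma)$ for $t=2,4,8,\dots,n$. Then $L$ can be
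coupled with a Brownian motion $W$ with $\cov W(1)=\Sigma$ so that
\[
\Bigl|\max_{t=1,\dots,n}\|L(t)-W(t)\|\Bigr|_p\ll_pK^2n^{4/p}\delta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Haar coefficients.}
We describe a path on $\{0,1,\dots,n\}$ starting at zero by an array
$x=(x_I)$ of $n$ vectors, arranged in levels $l=0,\dots,J$. Level $0$ has
$N_0=1$ entry, the total increment. Level $l\ge1$ has $N_l=2^{l-1}$ entries,
indexed by the dyadic intervals $I$ of length $n/N_l$; here $x_I$ is the
increment over the left half of $I$ minus that over the right half. At every
level we write $|I|=n/N_l$. By the Schauder expansion, the uniform norm of
the path is at most $(J+1)\|x\|_*$, where $\|x\|_*=\max_I\|x_I\|$.

Take independent copies $L_1,\dots,L_n$ of $L$, and let $x(\theta)$ be the
array of the path with increments $L_1(\theta),\dots,L_n(\theta)$. It is a
L\'evy process in $\theta$ with covariance $\theta\C$, where
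$\C=\bigoplus_I|I|\Sigma$. Our task is to couple $x(1)$ with an $N(0,\C)$
array.

Let $\kappa$ be the least power of two with $\kappa\ge(J+1)K^2$, and let
$\Theta$ and $\tau=64\kappa$ be as in Lemma~\ref{l4}. With an independent
standard Brownian motion $\beta$ in the space of arrays, put
\[
U=\C^{-1/2}x,\qquad y=U+\tau^{1/2}\beta,\qquad
z=\C^{1/2}(\tau^{-1/2}\beta-U).
\]

Let $P_b$, $b\in\mathbf Z$, be the spectral projection of $\Sigma$ for the
interval $(2^{-b-1},2^{-b}]$. We keep only the $b$ with $P_b\ne0$. The
\emph{cell} $a=(l,b)$ is the space of arrays supported on level $l$ with
entries in the range of $P_b$. The cells are orthogonal and invariant under
$\C$. Order them so that the weights
\[
r_a=2^bN_l^2/n
\]
are non-decreasing. The superscripts $a$, $<a$, $\le a$ denote projections
on the corresponding cells. For an index $I$ of level $l$ define
\[
v_I(\theta)=\sum_b\E\bigl(P_bz_I(\theta)\bigm|y^{\le(l,b)}(\theta)\bigr).
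\]
For fixed $l$, the conditioning $\sigma$-fields increase with $b$.

\emph{Step 2. A mean square bound.} We show that
\begin{equation}\label{v2}
|v_I(\theta)|_2\ll J^2\delta\qquad\text{for all $I$ and }\theta\in\Theta .
\end{equation}
For $t=2,4,\dots,n$ write $L(t)=\Gamma_t+E_t$, with
$\Gamma_t\in\SG(K^2t\Sigma)$ and $|E_t|_2\le\delta$. For $t\le1$ take
$\Gamma_t=0$ and $E_t=L(t)$. Put $e_b^2=\sum_{i=0}^J|P_bE_{2^i}|_2^2$. Then
$\sum_be_b^2\le(J+1)\delta^2$, and $|P_bE_t|_2\le e_b$ for all these $t$.

Fix $\theta\in\Theta$. The entries of one level of $x(\theta)$ are formed
from increments over disjoint intervals. Decompose these increments
independently, as above, and do so for each level. We obtain
$x_I(\theta)=\Gamma_I+E_I$, where $|P_bE_I|_2^2\le2e_b^2$ and the vectors
$\Gamma_I\in\SG(K^2\theta|I|\Sigma)$ are independent within each level. By
\eqref{hold}, the array $\C^{-1/2}(\Gamma_I)$ belongs to
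$\SG(\kappa\theta\I)$. It vanishes if $\theta=1/n$. The component of
$\C^{-1/2}(E_I)$ in the cell $a=(l,b)$ has second moment at most
$N_l\cdot(N_l/n)\,2^{b+1}\cdot2e_b^2=4r_ae_b^2$. So Lemma~\ref{l4} applies to
$U^{\le a}$ with
\[
\rho^2=\rho_a^2=4\sum_{a'=(l',b')\le a}r_{a'}e_{b'}^2 .
\]
Retaining only the cell $a$ in its conclusion, we get
\begin{equation}\label{lev}
\sum_{I\text{ of level }l}|P_bv_I(\theta)|_2^2
\ll\frac n{N_l}\,2^{-b}J^2\rho_a^2 .
\end{equation}

The terms on the left are equal. Indeed, exchanging the increments in the two
halves of a dyadic interval acts on arrays as a signed permutation within
each level. This map preserves every cell and the law of $(U,\beta)$, and
such maps generate a group which is transitive on each level. Thus
\eqref{lev} gives $|P_bv_I(\theta)|_2^2\ll J^2\rho_a^2/r_a$. For fixed $l$
and $a'$, the ratios $r_{a'}/r_{(l,b)}$ with $(l,b)\ge a'$ do not exceed $1$
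and decrease geometrically in $b$, so their sum is at most $2$. Consequently,
\[
|v_I(\theta)|_2^2\ll J^2\sum_b\frac{\rho^2_{(l,b)}}{r_{(l,b)}}
\le8J^2\sum_{l',b'}e_{b'}^2\ll J^4\delta^2 .
\]

\emph{Step 3. Higher moments.}
If $\xi$ is a vector in $\R^d$ and the $\sigma$-fields $\mathcal F_b$
increase, then Jensen's inequality and Lemma~\ref{l1}(ii) give
\begin{equation}\label{stein}
\Bigl|\sum_b\E(P_b\xi\mid\mathcal F_b)\Bigr|_p^2
\le\Bigl|\sum_b\E(\|P_b\xi\|^2\mid\mathcal F_b)\Bigr|_{p/2}\ll_p|\xi|_p^2 .
\end{equation}
In particular, $|v_I(1/n)|_p\ll_p|z_I(1/n)|_p\ll_p|L(1)|_p\le\delta$.

Let $\theta$ and $m\theta$ belong to $\Theta$, $m\ge2$. Split $[0,m\theta]$
into $m$ equal parts, and let $v_I^{(i)}$ be the copy of $v_I(\theta)$
computed from the increments of $(y,z)$ over the $i$th part. These copies are
independent and centered. The conditional mean of $P_bz_I(m\theta)$, given
all $m$ increments of $y^{\le(l,b)}$, is $P_b\sum_iv_I^{(i)}$. Hence
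\[
v_I(m\theta)=\sum_b\E\Bigl(P_b\sum_{i\le m}v_I^{(i)}
\Bigm|y^{\le(l,b)}(m\theta)\Bigr).
\]
By \eqref{stein}, Lemma~\ref{l1}(i) and \eqref{v2},
\[
|v_I(m\theta)|_p\ll_pm^{1/2}J^2\delta+m^{1/p}|v_I(\theta)|_p .
\]
Any point of $\Theta$ is reached from $1/n$ in at most $p$ such steps, each
with $m\le2n^{1/p}$, and the product of the numbers $m$ is at most $n$.
Therefore
\begin{equation}\label{vp}
|v_I(\theta)|_p\ll_pn^{2/p}J^2\delta\qquad
\text{for all $I$ and }\theta\in\Theta .
\end{equation}

\emph{Step 4. Coupling in the presence of noise.}
Fix $\theta\in\Theta$ and omit it from the notation. Gaussian integration by
parts in $\beta^a$ shows that Lemma~\ref{l5} applies to the pair
$(y^{<a},y^a)$, with $c=(1+\tau)\theta$ and
$v=\E(\tau^{-1/2}\beta^a-U^a\mid y^{\le a})$. Apply it in every cell, with
independent uniform variables, and call the resulting vectors $G^a$. Let
$\mathcal G_a=\sigma(y^{\le a},G^{\le a})$. Given $y^{<a}$, the pair
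$(y^a,G^a)$ is independent of $G^{<a}$. Since $G^a$ is independent of
$y^{<a}$, the $G^a$ are mutually independent. Thus $G=\sum_aG^a$ has the law
$N(0,(1+\tau)\theta\I)$.

Put $D=\C^{1/2}(G-y)$. For $I$ of level $l$, $a=(l,b)$ and $r\in\{2,p\}$,
Lemma~\ref{l5} gives
\[
\E\bigl(\|P_bD_I\|^r\bigm|\mathcal G_{a-1}\bigr)
\le\E\bigl(\|P_bv_I\|^r\bigm|y^{<a}\bigr),
\]
where $a-1$ is the cell preceding $a$. By Lemma~\ref{l1}(iii) and (ii),
\[
\E\|D_I\|^p\ll_p
\E\Bigl(\sum_b\E\bigl(\|P_bv_I\|^2\bigm|y^{<(l,b)}\bigr)\Bigr)^{p/2}
+\sum_b\E\|P_bv_I\|^p\ll_p\E\|v_I\|^p .
\]
Let $\mathcal W$ be the Wasserstein distance of order $p$ for the norm
$\|\cdot\|_*$, and let $g(s)$ denote an $N(0,s\C)$ array independent of $x$.
There are $n$ indices $I$, so \eqref{vp} yields
\begin{equation}\label{noisy}
\mathcal W\bigl(x(\theta)+g(\tau\theta),\ g(\theta+\tau\theta)\bigr)
\ll_pn^{3/p}J^2\delta,\qquad\theta\in\Theta .
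\end{equation}

\emph{Step 5. Removing the noise.}
Let $\lambda_s$ be the law of $x(1-s)+g(s)$. If $\theta\in\Theta$ and
$\tau\theta\le s\le1-\theta$, then $\lambda_s$ and $\lambda_{s+\theta}$ are
the convolutions of the two laws in \eqref{noisy} with one and the same law.
So $\mathcal W(\lambda_s,\lambda_{s+\theta})$ obeys the bound \eqref{noisy}.
For $s_0=\min\{1,\tau/n\}$ we have trivially
\[
\mathcal W(\lambda_0,\lambda_{s_0})\le
\bigl|\|x(s_0)\|_*\bigr|_p+\bigl|\|g(s_0)\|_*\bigr|_p\ll_pn^{1/p}\tau\delta .
\]
If $s\in\Theta$ and $s_0\le s<1$, we pass from $s$ to $2s$ in $\tau$ steps of
length $s/\tau\in\Theta$. At most $\tau J$ steps lead from $s_0$ to $1$.
Hence $\mathcal W(\lambda_0,\lambda_1)\ll_p\tau J^3n^{3/p}\delta$. By Step~1,
the error in the uniform norm is
$\ll_pK^2J^5n^{3/p}\delta\ll_pK^2n^{4/p}\delta$.
\end{proof}

We shall use the following truncation bounds. Let $M=M_{n,\gamma}$ and
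$h\ge2M$. Then $\PP\{\max_{j\le n}\|X_j\|>h\}\le1/4$. Considering the events
that exactly one $\|X_j\|$ exceeds $h$, we find
\begin{equation}\label{trunc}
n\,\E\|Z\|^\gamma\one\{\|Z\|>h\}\le2M^\gamma,\qquad
n\,\E\|Z\|^2\one\{\|Z\|>h\}\le2M^2 .
\end{equation}

\medskip\noindent\textbf{Proof of Theorem \ref{t3}.}
In this proof the constants may depend on $\gamma$. By homogeneity we may
assume that the bracket in the statement equals~$1$. Then $B\le M\le1$.

Let $Z'$ be the vector $Z\one\{\|Z\|\le2\}$ minus its mean. We have
$\cov Z'\le\D$, and $\tr(\D-\cov Z')\le4/n$ by \eqref{trunc}. Add to $Z'$ an
independent $N(0,\D-\cov Z')$ vector. By \eqref{trunc} and Lemma~\ref{l1}(i),
this modification of $Z$ changes the path $(S_k)_{k\le n}$ by a quantity
whose uniform norm is $\ll1$ in $L_\gamma$. The same is true, for both $S_k$
and $T_k$, of the projection on sufficiently many eigenvectors of $\D$ with
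positive eigenvalues. So we may assume that $Z$ takes values in $\R^d$, that
$\D$ is non-singular, that $|Z|_p\ll_p1$ for every $p$, and that
$\delta(S_k,K^2k\D)\ll1$ for $k\le n$. Adding up independent blocks, we
obtain for every $k$ a vector
\[
\Gamma_k\in\SG(K^2k\D)\quad\text{with}\quad|S_k-\Gamma_k|_2^2\ll1+k/n .
\]

Let $\nu$ be a standard Poisson process independent of the $X_j$. The process
\[
L(t)=\bigl(S_{\nu(t)},\ \nu(t)-t\bigr)
\]
is a centered L\'evy process with $\Sigma=\D\oplus1$ and $|L(1)|_p\ll_p1$.
Let $N\in[4n,8n)$ be a power of two, and let $1\le t\le N$. Write
$\nu=\nu(t)$ for the moment. Put $\Gamma'=\Gamma_\nu\one\{\nu\le2t\}$, and
let $\Gamma''$ be $(\nu-t)\one\{\nu\le2t\}$ minus its mean. Then
$\Gamma'\in\SG(2K^2t\D)$. By Bernstein's inequality, $\Gamma''\in\SG(Ct)$
with an absolute constant $C\ge2$. Furthermore,
\begin{gather*}
|S_\nu-\Gamma'|_2^2\ll1+t/n+\E\nu\one\{\nu>2t\}\ll1,\\
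|\nu-t-\Gamma''|_2^2\le t^{-2}\,\E(\nu-t)^4\le4 .
\end{gather*}
By \eqref{hold}, $(\Gamma',\Gamma'')\in\SG(2CK^2t\Sigma)$. Hence
Lemma~\ref{l6} applies to $L$ on $[0,N]$, with $\delta\ll_p1$. It applies
equally to $L'(t)=(T_{\nu'(t)},\nu'(t)-t)$, where $\nu'$ is a standard
Poisson process independent of the $Y_j$. Gluing along the Brownian motion,
we get a construction, carrying also $\nu$ and $\nu'$, for which
\[
\Xi=\max_{t=1,\dots,N}\|L(t)-L'(t)\|\quad\text{satisfies}\quad
|\Xi|_p\ll_pK^2n^{4/p}.
\]
The last coordinate ensures that $|\nu(t)-\nu'(t)|\le\Xi$ at these times.

Put $\mu=\max_{j\le2N}(\|X_j\|+\|Y_j\|)$ and
$\chi=\max_{t=1,\dots,N}(\nu(t)-\nu(t-1))$, so that
$|\mu|_p+|\chi|_p\ll_pn^{1/p}$. Consider the event
$\{n\le\nu(N)\le2N,\ \nu'(N)\le2N\}$. On it, every $k\le n$ satisfies
$\nu(t-1)<k\le\nu(t)$ for some integer $t\le N$, and
\[
\|S_k-T_k\|\le\chi\mu+\|S_{\nu(t)}-T_{\nu'(t)}\|+\|T_{\nu'(t)}-T_{\nu(t)}\|
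\le\chi\mu+\Xi+\Xi\mu .
\]
The complement of this event has probability exponentially small in $n$,
while $|\Delta_n|_{2\gamma}\ll n$. For $p\ge2\gamma$, H\"older's inequality
now gives $|\Delta_n|_\gamma\ll_pK^2n^{5/p}$. It suffices to take an integer
$p\ge\max\{2\gamma,5/\eps\}$. \qed

\medskip
To obtain Theorem~\ref{t1}, we convert closeness with a fixed probability
into closeness in mean square to a subgaussian vector.

\begin{lemma}\label{l7}
There is a number $K$ with $1\le K\ll\log^*n$ such that
\[
\delta(S_k,K^2k\D)\ll\bigl(\pi(k)+M_{n,2}\bigr)\log^*n
\qquad\text{for all }k\le n .
\]
\end{lemma}

\begin{proof}
Projections on finitely many eigenvectors of $\D$ increase neither $\pi(k)$
nor $M=M_{n,2}$, and they approximate $S_k$ in $L_2$. So we may assume that
$\HH=\R^d$ and that $\D$ is non-singular. Write $S=S_k$, $T=T_k$. Put
$\ell=C\log^*n$, with a large absolute constant $C$, and $K=402\,\ell$.

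The functions of $S$ which belong to $\SG(K^2k\D)$ form a closed convex set
in $L_2$. Let $\Gamma_0$ be its point nearest to $S$, and $u=S-\Gamma_0$.
Then $\E u=0$, and we have to estimate $|u|_2$. By Brenier's theorem
\cite{Br}, there are a convex function $f$ on $\R^d$ and a realization of $T$
with $\nabla f(T)=u$. Put $w=\E\langle T,u\rangle$. The vector
$K\,\E(T\mid S)$ belongs to our convex set, whence
$\E\langle\Gamma_0,u\rangle\ge Kw$ and
\begin{equation}\label{proj}
|u|_2^2\le\E\langle S,u\rangle-Kw .
\end{equation}
Let $a$ be a subgradient of $f$ at zero, and
$\phi(x)=f(x)-f(0)-\langle a,x\rangle$. Both $\phi$ and its Legendre
transform $\phi^*$ are non-negative, and
\[
\E\phi(T)+\E\phi^*(u-a)=\E\langle T,u-a\rangle=w .
\]
Therefore the closed symmetric convex set $F=\{x:\phi(\pm x)\le200w\}$
satisfies $\PP\{T\notin F\}\le0.01$.

Put $h=\pi(k)+10M$, and let $\|\cdot\|_F$ be the seminorm whose unit ball is
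$F+\{\|x\|\le h\}$. The terms of $S'=\sum_{j\le k}X_j\one\{\|X_j\|\le h\}$
have seminorm at most~$1$. Since $\PP\{S\ne S'\}\le0.01$, the definition of
$\pi(k)$ gives $\PP\{\|S'\|_F>1\}\le0.03$. Let $\tilde S$ be the difference
of two independent copies of $S'$, and $Q(x)=4\,\PP\{\|\tilde S\|_F>x\}$.
Then $Q(2)\le0.24$, and $Q(2x+2)\le Q(x)^2$ by the Hoffmann-J\o rgensen
inequality \cite[Proposition 6.7]{LT}. So $Q$ decays exponentially, with
absolute constants. As $\PP\{\|S'\|_F>x+1\}\le Q(x)$, we can choose $C$ so
that $\PP\{\|S'\|_F>\ell\}\le n^{-2}$.

Let $\xi$ be the point of $\ell F$ nearest to $S$. By \eqref{trunc},
$|S-S'|_2\ll M$. Also $\|S'\|\le nh$. Hence
\[
|S-\xi|_2\le|S-S'|_2+\ell h+nh\cdot n^{-1}\ll\ell h .
\]
If $u'$ is an independent copy of $u$, then, by Young's inequality,
\begin{align*}
\E\langle\xi,u\rangle&=\E\langle\xi,u-a\rangle+\E\langle-\xi,u'-a\rangle\\
&\le\ell\,\bigl(\E\phi(\xi/\ell)+\E\phi(-\xi/\ell)+2\,\E\phi^*(u-a)\bigr)
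\le402\,\ell w=Kw .
\end{align*}
Together with \eqref{proj}, this gives $|u|_2\le|S-\xi|_2\ll\ell h$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t1}.}
Inequality \eqref{main} follows from Theorem~\ref{t3} and Lemma~\ref{l7}. By
Chebyshev's inequality,
\begin{equation}\label{cheb}
\pi(k)\le10\,W_2(S_k,T_k)\le10\,R_{n,\gamma},\qquad k\le n .
\end{equation}
In any construction $\max_{j\le n}\|X_j\|\le2\Delta_n+\max_{j\le n}\|Y_j\|$,
and the $L_\gamma$-norm of the last term is $\ll_\gamma B\sqrt{\log^*n}$.
This proves \eqref{low}. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{t2}.}
Assume (a). Then $n^{-\alpha-\eps}\|S_n-T_n\|\to0$ in probability for every
$\eps>0$, which bounds $\pi(n)$. Since $\|Y_n\|=o(n^\eps)$ almost surely, we
also have $\|X_n\|=o(n^{\alpha+\eps})$. The Borel--Cantelli lemma gives
$\E\|Z\|^{1/(\alpha+\eps)}<\infty$. Thus (b) holds.

Statement (b) implies (d) by Theorem~\ref{t1}, because
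$M_{n,2}\le n^{1/\gamma}|Z|_\gamma$ for $\gamma\ge2$. By \eqref{cheb}, (b)
and (d) together imply (c), and (c) implies (b).

Assume (d). On consecutive blocks of lengths $2^i$, $i\ge0$, use independent
constructions whose maximal errors have $L_2$-norm at most $R_{2^i,2}+1$. By
Chebyshev's inequality and the Borel--Cantelli lemma, these errors are almost
surely $O(2^{i(\alpha+\eps)})$ for every $\eps>0$. Summation over the blocks
gives (a). \qed

\medskip\noindent\textbf{Proof of Theorem \ref{t4}.}
Let $\alpha(Z)<\alpha<1/2$. By Theorem~\ref{t2}, we can couple
$X_1,\dots,X_k$ with $T_k$ so that $|S_k-T_k|_2=O(k^\alpha)$. The vectors
$\E(S_k-T_k\mid X_j)$ are the projections of $S_k-T_k$ on the spaces of
centered functions of $X_j$, and these spaces are mutually orthogonal. Hence,
for some $j$,
\[
|X_j-\E(T_k\mid X_j)|_2\le k^{-1/2}|S_k-T_k|_2=O(k^{\alpha-1/2}).
\]
Since $\E(T_k\mid X_j)\in\SG(k\D)$, we get
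$\delta(Z,K^2\D)=O(K^{2\alpha-1})$.

Conversely, let $K\ge1$, $\Gamma\in\SG(K^2\D)$ and $|Z-\Gamma|_2=O(K^{-c})$.
Put $Z^*=\Gamma+K^{-c}Y$, where $Y$ is an independent $N(0,\D)$ vector, and
$\D^*=\cov Z^*$. Then $\D^*\ge K^{-2c}\D$, so
\[
Z^*\in\SG(2K^2\D)\subset\SG(2K^{2+2c}\D^*).
\]
By Theorem~\ref{t3}, the quantity $R_{n,2}$ for $Z^*$ is
$O(K^{3+2c}n^\eps)$. Next, $|Z-Z^*|_2=O(K^{-c})$, and the same bound holds
for a Gaussian pair with the joint covariance of $(Z,Z^*)$. By
Lemma~\ref{l1}(i), the vector $Z$ itself satisfies
\[
R_{n,2}=O\bigl(n^{1/2}K^{-c}+K^{3+2c}n^\eps\bigr).
\]
Taking $K=n^{1/(6+6c)}$, we get $\alpha(Z)\le1/2-c/(6+6c)$. \qed

\section{Examples}

Each of the following examples needs only an estimate for a single sum.

\medskip\noindent\textbf{Example 1.}
Let $Z\in\SG(K^2\D)$ for some $K\ge1$; the coordinates may be dependent. Then
$S_k\in\SG(K^2k\D)$ and $|Z|_p\ll_pKB$. Theorem~\ref{t3} gives
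\[
R_{n,\gamma}\ll_{\gamma,\eps}K^3B\,n^\eps .
\]
Thus $\alpha(Z)=0$, however slowly the series $\sum\sigma_m^2$ converges.

\medskip\noindent\textbf{Example 2.}
Let $Z$ have independent coordinates $Z_m$ with variances $\sigma_m^2>0$.
Rio's one-dimensional bound \cite[Theorem 4.1]{Ri}, applied to each
coordinate, gives
\[
W_2^2(S_n,T_n)\ll\sum_m\min\{n\sigma_m^2,\ \sigma_m^{-2}\,\E Z_m^4\}.
\]
If the kurtoses are bounded, the right-hand side is bounded in $n$, and
$\alpha(Z)=1/\gamma^*$ by \eqref{exp}.

The vector used for the lower bound in \cite{GZ} has independent symmetric
coordinates with values $0,\pm\lambda$, and all its moments are finite. Here
$\E Z_m^4=\lambda^2\sigma_m^2$. For $\sigma_m^2=m^{-b}$, $b>1$, we get
$W_2(S_n,T_n)=O(n^{1/2b})$. Together with the lower bound of \cite{GZ}, this
shows that $\alpha(Z)=1/2b$.

\medskip\noindent\textbf{Example 3.}
The last vector is extremal: if $\sigma_m^2=O(m^{-b})$, $b>1$, and all
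moments of $\|Z\|$ are finite, then $\alpha(Z)\le1/2b$. To see this, truncate
$Z$ at the level $n^\eps$, center it, and project it on the first
$d=\lceil n^{1/b}\rceil$ eigenvectors. The resulting vector $Z^*$ satisfies
$\sqrt n\,|Z-Z^*|_2=O(n^{1/2b})$. By \cite[Theorem 1]{EMZ}, the sum of $n$
copies of $Z^*$ is at $W_2$-distance $\ll n^\eps\sqrt{d\log^*n}$ from its
Gaussian counterpart. Hence $W_2(S_n,T_n)=O(n^{1/2b+2\eps})$, and \eqref{exp}
applies.

\medskip\noindent\textbf{Example 4.}
Let $\zeta$ be a centered Gaussian vector with covariance eigenvalues
$m^{-b}$, $b>1$. Consider $Z=\zeta\otimes\zeta-\cov\zeta$ in the space of
Hilbert--Schmidt operators, so that $S_n/n$ is the error of the empirical
covariance operator. Then
\[
\alpha(Z)=\max\{3/2-b,\ 0\}.
\]
Indeed, the entries of $S_n$ are $(ij)^{-b/2}(w_{ij}-n\one\{i=j\})$, where
$(w_{ij})$ is the Gram matrix of independent standard Gaussian vectors in
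$\R^n$. For $i\le j$ and $i\le n$, Bartlett's decomposition gives
$w_{ij}=\sum_{l\le i}t_{il}t_{jl}$. Here the $t_{jl}$ are independent,
standard normal for $l<j$, and $t_{ii}^2$ has the law $\chi^2_{n-i+1}$.
Compare $w_{ij}$, $i<j$, with $\sqrt n\,t_{ji}$, and compare $w_{ii}-n$ with
the $N(0,2n)$ variable which is an increasing function of $t_{ii}$. The mean
square errors are $\ll i$. For $i>n$ use independent Gaussian entries. This
yields
\[
W_2^2(S_n,T_n)\ll\sum_{i\le j}(ij)^{-b}\min\{i,n\}\ll_bn^{3-2b}+\log^*n .
\]
On the other hand, the block $(w_{ij})$, $i\le2n<j\le4n$, has rank at most
$n$. By the quarter-circle law, the mean square distance of a standard
Gaussian $2n\times2n$ matrix from the matrices of rank at most $n$ is
$\gg n^2$. So $W_2^2(S_n,T_n)\gg_bn^{3-2b}$, and the claim follows from
\eqref{exp}.

\medskip\noindent\textbf{Example 5.}
Let $Z=(Z',Z'')$, where $Z'$ and $Z''$ are uncorrelated but otherwise
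arbitrarily dependent. Then
\[
\alpha(Z)=\max\{\alpha(Z'),\alpha(Z'')\}.
\]
The inequality $\ge$ follows by projection. For the other one, couple the two
components of $S_k$ with Gaussian vectors separately. These two vectors need
not be jointly Gaussian, but by \eqref{hold} the pair belongs to $\SG(2k\D)$.
It remains to apply Theorem~\ref{t3} with $K=\sqrt2$, $\gamma=2$, and
Theorem~\ref{t2}.

\end{document}
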